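\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\top}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Worst-Case Rank of Interpolating ReLU Networks\\ with Linear Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies networks of minimum weight norm that interpolate $n$ training samples using $L-1$ linear layers followed by a ReLU layer. Ongie and Willett argued that such networks vary only along a low-dimensional subspace. Existing bounds on its dimension require structured features or depend on the cost of fitting the data. We prove a bound that depends on $n$ and $L$ alone: for every training set, in every input dimension, each linear layer of each minimizer has stable rank at most $C_\varepsilon n^{(2+\varepsilon)/(L-1)}$. We construct training sets showing that the exponent $2/(L-1)$ is optimal up to $O(L^{-3})$. We also show that for every training set, all minimizers are exactly ridge functions beyond a finite depth, although this depth cannot be bounded in terms of $n$.
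\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and a basic problem is to describe the fit that weight decay selects. The selection is governed by the \emph{representation cost} of a function, which is the least sum of squared weights with which the architecture computes it. \citet{ow} isolated the effect of depth by placing linear layers in front of a shallow ReLU network. These layers change the cost but not the set of representable functions.

Their main conclusion is that a minimum-cost interpolant is constant in the directions orthogonal to a low-dimensional subspace. They prove this when the features already lie in such a subspace, and otherwise support it by comparing the costs of particular interpolants. This leaves a quantitative question: \textbf{If nothing is assumed about the $n$ training samples, how many directions can a minimum-cost network of depth $L$ use?}

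In this paper we count directions by the stable rank $\|W_l\|_F^2/\|W_l\|_{\op}^2$ of the linear layers $W_l$, which at a minimizer is the same for every layer. Let $\rho_L^*(n)$ be its supremum over all input dimensions, all training sets of size $n$, and all minimizers. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, for $L\ge4$ and $\varepsilon>0$,
\begin{equation}\label{eq:main}
c_L\, n^{\frac{2}{L-1+\delta_L}}\ \le\ \rho_L^*(n)\ \le\ C_\varepsilon\, n^{\frac{2+\varepsilon}{L-1}},
\qquad \delta_L:=\min\Big\{4,\frac{156}{L-1}\Big\}.
\end{equation}
The upper bound involves neither the dimension, nor the spacing of the features, nor the labels. Since $\delta_L\to0$, neither the numerator $2$ nor the offset in the denominator $L-1$ can be improved in a bound valid at all depths.

We also study the exact rank. Theorem~\ref{thm:exact} shows that the conclusion of Ongie and Willett holds literally, with a one-dimensional subspace, for every training set once $L$ is large enough. Proposition~\ref{prop:five} shows that the required depth is unbounded even for five points in the plane.

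\subsection{Related work}

Two-layer representation costs were characterized by \citet{savarese} and \citet{owss}. \citet{ardeshir} show that two-layer minimizers need not be ridge functions even when the labels come from one. For networks with linear layers, \citet{ow} reduce the cost $R_L$ to a Schatten penalty. They prove $R_L=R_2^{2/L}$ for univariate functions (their Theorem 3.1), an upper bound for the three-layer cost (Theorem 3.9), and alignment of all units for collinear features (Corollary 4.2).

The closest subsequent work is \citet{pow}. They prove $R_2(f)^{2/L}\le R_L(f)\le r^{(L-2)/L}R_2(f)^{2/L}$ when $f$ depends on $r$ directions. They also bound the number of eigenvalues of a minimizer's expected gradient outer product that exceed a tolerance. That bound is expressed through the cost of low-rank interpolation of the given data, which is unbounded for fixed $n$. For deep ReLU networks, \citet{timor} bound an average ratio of Frobenius and spectral norms in terms of the norm of a shallower network that fits the data. \citet{jacot} studies rank in the large-depth limit, and \citet{op} develop the associated function spaces. \textit{Our contribution is a bound in terms of sample size and depth only, together with training sets that nearly attain it.}

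Several of our tools are borrowed. The upper bound uses Maurey's sampling argument \citep{pisier}, random projection to a fixed dimension \citep{matousek}, hierarchies of nets as in \citet{hm}, and the Radon representation of smooth functions by ReLU units \citep{owss}. The contraction argument in Theorem~\ref{thm:phi} follows the treatment of Lewis weights by \citet{cp}; see \citet{stock} for iterative balancing of ReLU networks. Lemma~\ref{lem:cert} is a perturbative version of the idea of \citet{pow} of bounding the cost from below through gradients. Theorem~\ref{thm:exact}(b) is in the spirit of lower bounds on the nonzero entries of $\ell^p$-regularized solutions \citep{cxy}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $[t]_+=\max\{t,0\}$. A matrix $W$ has rows $w_k^\T$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, and $\|W\|_{\Sc^q}^q=\sum_j\sigma_j^q$. Powers of a positive semidefinite matrix are taken on its range. The orthogonal projector onto a subspace $\Sc$ is $P_\Sc$. Constants $C$, $C_r$, $C_\varepsilon$, $c_L$ depend only on their subscripts and may change between occurrences.

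\section{Definitions}

Fix $L\ge3$, and put $q=2/(L-1)$ and $\nu=(L-2)/(L-1)$. An $L$-layer network and its cost are
\[
h(x)=a^\T[W_{L-1}\cdots W_1x+b]_++c,\qquad
\tfrac1L\big(\|a\|^2+\|W_1\|_F^2+\dots+\|W_{L-1}\|_F^2\big).
\]
Widths are finite but unrestricted. The representation cost $R_L(f)$ is the infimum of the cost over networks that compute $f$.

By \citet[Corollary 3]{shang}, as used in \citet[Lemma 3.2]{ow}, the minimum cost over all factorizations $W=W_{L-1}\cdots W_1$ of a given matrix is
\begin{equation}\label{eq:cost}
\mathcal C_L(W,a)=\tfrac1L\|a\|^2+\tfrac{L-1}{L}\|W\|_{\Sc^q}^q .
\end{equation}
We therefore work with two-layer parameters $(W,a,b,c)$. The \emph{rank} of such a network is $\rank W$, and its \emph{path norm} is $\sum_k|a_k|\|w_k\|$.

A \emph{training set} consists of $n\ge2$ distinct features $x_i\in\R^d$ and labels $y_i\in\R$ that are not all equal. A \emph{minimizer} is a network that minimizes \eqref{eq:cost} subject to $h(x_i)=y_i$ for all $i$. The function it computes is a \emph{minimum-cost interpolant}. Units with both $a_k=0$ and $w_k=0$ are always discarded. For a minimizer we write $R$ for its cost and set
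\[
s_j=\sigma_j(W)^{1/(L-1)},\qquad \rho=\sum_j s_j^2/s_1^2 .
\]
\textit{Our goal is to determine how large $\rho$ and $\rank W$ can be.}

\section{Evaluating the Representation Cost}\label{sec:cost}

This section collects the properties of the cost that we need. Proofs are in Appendix~\ref{app:cost}. We begin with three known facts \citep[see][]{ow,pow,op}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\inf_{t>0}\mathcal C_L(tW,a/t)=(\|a\|\|W\|_{\Sc^q})^{2/L}$.
\item[(b)] $R_L(f+g)\le R_L(f)+R_L(g)$.
\item[(c)] If a network of rank at most $r$ and path norm $V$ computes $f$, then $R_L(f)\le r^{(L-2)/L}V^{2/L}$.
\end{enumerate}
\end{lemma}

Ongie and Willett define $\Phi_L(W,a)$ as the infimum of \eqref{eq:cost} over the rescalings $(w_k,a_k)\mapsto(\lambda_kw_k,a_k/\lambda_k)$, $\lambda_k>0$. For $L=3$ they give a dual formula and an explicit upper bound. The next result evaluates $\Phi_L$ at every depth, by an iteration whose logarithmic error at least halves at each step.

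\begin{theorem}\label{thm:phi}
Suppose $\beta_k:=a_kw_k\ne0$ for $k=1,\dots,K$. For $t\in(0,\infty)^K$ define
\[
M(t)=\sum_k\beta_k\beta_k^\T/t_k,\qquad T(t)_k=\big(\beta_k^\T M(t)^{-\nu}\beta_k\big)^{1/2}.
\]
Then $\|\log T(t)-\log T(t')\|_\infty\le\frac\nu2\|\log t-\log t'\|_\infty$. The map $T$ has a unique fixed point $t^*$, the unique optimal rescaling has $a_k^2=t_k^*$, and
\[
\Phi_L(W,a)=\sum_kt^*_k=\Tr M(t^*)^{1/(L-1)} .
\]
\end{theorem}

The fixed-point equation gives a balance condition on each unit of a minimizer, which drives our upper bound. The following lemma records it and explains the meaning of $\rank W$ and $\rho$.

\begin{lemma}\label{lem:min}
Every training set has a minimizer. Every minimizer satisfies the following.
\begin{enumerate}
\item[(a)] $R=\|a\|^2=\sum_js_j^2$, and $a_k^2=w_k^\T(W^\T W)^{-\nu}w_k>0$ for all $k$.
\item[(b)] The row space of $W$ is the smallest subspace $\Sc$ such that the interpolant $f$ satisfies $f=f\circ P_\Sc$. Its dimension is less than $n$.
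\item[(c)] In any minimum-cost factorization of $W$, every factor $W_l$ has stable rank $\rho$.
\end{enumerate}
\end{lemma}

\section{Minimal $R_L$ Interpolants of Arbitrary Data}\label{sec:interp}

We treat the stable rank first and the exact rank second. Proofs are in Appendix~\ref{app:interp}.

\subsection{Stable rank of the linear layers}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $L\ge3$, all $d$, and all training sets of size $n$ in $\R^d$, every minimizer satisfies
\[
\rho\le C_\varepsilon\, n^{(2+\varepsilon)/(L-1)}
\qquad\text{and}\qquad
\rho\le(3n^3)^{2/(L-2)} .
\]
\end{theorem}

The second bound has a worse exponent, but it tends to $1$ as $L/\log n\to\infty$. Both bounds use an interpolation lemma that requires no separation between the features.

\begin{lemma}\label{lem:fit}
Let $A$ be a matrix, and let $e_1,\dots,e_n\in\R$ satisfy $|e_i-e_j|\le\|A(x_i-x_j)\|$ for all $i,j$. For every odd $r$, some network of rank at most $r$ takes the values $e_i$ at the points $x_i$ and has path norm at most $C_r\,n^{1+2/r}\|A\|_F$. One may take $C_1=3$.
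\end{lemma}

Applying the lemma directly to the labels only gives the denominator $L-2$. To reach $L-1$, we first approximate the minimizer by about $\rho/8$ of its own units, chosen at random, and then apply the lemma to the residual.

A small stable rank implies that the ReLU units are aligned with a low-dimensional subspace, in the following sense.

\begin{corollary}\label{cor:align}
For a minimizer, let $\Sc_j$ be the span of the top $j$ right singular vectors of $W$. Then
\[
\frac{\sum_k|a_k|\|w_k\|\sin\angle(w_k,\Sc_j)}{\sum_k|a_k|\|w_k\|}\le\rho\,(\rho/j)^{(L-2)/2}.
\]
\end{corollary}

\subsection{Exact dependence on a subspace}

We now ask when the interpolant is exactly constant in the remaining directions. Put
\[
\Lambda=\max_{i\ne j}\frac{|y_i-y_j|}{\|x_i-x_j\|},\qquad D=\max_{i,j}\|x_i-x_j\|,\qquad \gamma=\min_{i\ne j}|y_i-y_j| .
\]

\begin{theorem}\label{thm:exact}
\begin{enumerate}
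\item[(a)] For every training set there is an $L_0$ such that every minimizer has rank one for all $L\ge L_0$. For these $L$, the minimum-cost interpolants are exactly the functions computed by the interpolating rank-one networks of least path norm. In particular, they do not depend on $L$.
\item[(b)] If the labels are distinct and $L\ge4$, then every minimizer satisfies
\[
\rank W\le\big(36\,n^7\Lambda D/\gamma\big)^{2/(L-3)} .
\]
Hence any integer $L_0>3+2\log_2(36n^7\Lambda D/\gamma)$ works in (a).
\end{enumerate}
\end{theorem}

Part (a) removes the collinearity assumption from \citet[Corollary 4.2]{ow} at all large depths.

\section{Examples Limiting ReLU Alignment}\label{sec:examples}

Proofs for this section are in Appendix~\ref{app:examples}.

\subsection{Training sets that require many directions}

\begin{theorem}\label{thm:lower}
Let $L\ge4$ and $n\ge2$.
\begin{enumerate}
\item[(a)] For some training set of size $n$, every minimizer has $\rho\ge\frac1{96}\,n^{2/(L+3)}$.
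\item[(b)] For some training set of size $n$, every minimizer has $\rho\ge c_L\,n^{2/(L-1+156/(L-1))}$, where $c_L>0$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper}, this proves \eqref{eq:main}. It also shows that the depth beyond which $\rho\le2$ for all training sets of size $n$ is $\Theta(\log n)$.

Both examples take their labels from the sum of $d$ orthogonal ReLU units. The features come in tiny clusters. A cluster reveals directional derivatives of an interpolant unless the activation boundary of some unit passes through it. In (a), general position limits each unit to $d$ clusters. In (b), the clusters lie along curves, arranged so that a unit close to the leading singular subspace passes through only $d^{O(1/L)}$ of them, apart from those on a few exceptional curves.

\subsection{Five points in the plane}

Theorem~\ref{thm:upper} shows that $\rho\to1$ as $L\to\infty$, uniformly over training sets of a given size. The exact rank does not behave in this way.

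\begin{proposition}\label{prop:five}
Let $L\ge3$, and let $0<\epsilon\le1/2$ satisfy $1+(9\epsilon)^{2/L}<2^{2/L}$. Give the points $(\pm1,0)$ the labels $\pm1$, and give $(0,1)$, $(0,-1)$ and $(\epsilon,0)$ the label $0$. Then every minimizer has rank two.
\end{proposition}

\section{Discussion}

Linear layers bias weight decay toward few directions on every training set, whether or not the data have low-dimensional structure. In the worst case the stable rank grows like $n^{2/(L-1)}$, up to an error $O(L^{-3})$ in the exponent. We have not determined the exponent exactly at any fixed depth, and we give no lower bound for $L=3$. The power $n^7$ in Theorem~\ref{thm:exact}(b) has not been optimized. All results concern global minimizers, and do not address whether gradient methods find them.

\appendix

\section{Proofs of Results in Section 3}\label{app:cost}

\subsection{Proof of Lemma~\ref{lem:basic}}

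Part (a) is the weighted AM--GM inequality. For (b), run two networks in parallel, stacking their first layers and making the later linear layers block diagonal. The costs add. For (c), absorb constant units into $c$ and rescale so that $|a_k|=\|w_k\|$. Then $\|a\|^2=\|W\|_F^2=V$. H\"older's inequality gives $\|W\|_{\Sc^q}\le r^{(L-2)/2}\|W\|_F$, and (a) finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:phi}}

Work in the span of the $\beta_k$, where $M(t)$ is positive definite. If $\|\log t-\log t'\|_\infty=\delta$, then $e^{-\delta}M(t)\preceq M(t')\preceq e^\delta M(t)$. Since $0\le\nu\le1$, the map $M\mapsto M^{-\nu}$ reverses the semidefinite order (L\"owner--Heinz). This gives the contraction estimate, so $T$ has at most one fixed point.

The rescaling with $a_k^2=t_k$ has $W^\T W=M(t)$, so its cost is
\[
\tfrac1L\sum_kt_k+\tfrac{L-1}L\Tr M(t)^{1-\nu}.
\]
This tends to infinity when any $t_k$ tends to $0$ or $\infty$, so it has a minimum. Its derivative in $t_k$ is $\frac1L(1-T(t)_k^2/t_k^2)$, so every minimum point is a fixed point. At a fixed point,
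\[
\sum_kt_k=\sum_k\beta_k^\T M(t)^{-\nu}\beta_k/t_k=\Tr M(t)^{1-\nu},
\]
which gives the value of $\Phi_L$. \qed

\subsection{Proof of Lemma~\ref{lem:min}}

Let $\mathcal M$ be the set of matrices $W^\T W$ arising from interpolating networks with $\|a\|\le1$. We first show that
\begin{equation}\label{eq:closed}
\mathcal M\text{ is nonempty, closed and semialgebraic.}
\end{equation}
It is nonempty because a linear spline along a generic direction interpolates the data. Multiplying $(a_k,w_k,b_k)$ by $\sqrt{t_k}$ multiplies by $t_k$ the contribution of unit $k$ to the $n$ outputs, to $\|a\|^2$, and to $W^\T W$. By Carath\'eodory's theorem for cones, $n+1+d^2$ units therefore suffice. The Tarski--Seidenberg theorem then shows that $\mathcal M$ is semialgebraic. After adjusting $c$, we may also assume $|b_k|\le\|w_k\|\max_i\|x_i\|$. A bound on $W^\T W$ then bounds all the parameters, so $\mathcal M$ is closed.

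By Lemma~\ref{lem:basic}(a), the training problem amounts to minimizing the coercive function $\Tr M^{q/2}$ over $\mathcal M$. Hence a minimizer exists.

(a) Deleting a nonzero row of $W$ increases no singular value and decreases $\|W\|_F$, so it decreases $\|W\|_{\Sc^q}$. Thus $a_k=0$ forces $w_k=0$ at a minimizer. Conversely, a unit with $w_k=0$ can be absorbed into $c$, which forces $a_k=0$. So Theorem~\ref{thm:phi} applies, and $t_k=a_k^2$ is its fixed point. This is (a).

(b) For the same reason, $\|WP_\Sc\|_{\Sc^q}<\|W\|_{\Sc^q}$ unless $WP_\Sc=W$. If $f=f\circ P_\Sc$, then $(WP_\Sc,a,b,c)$ computes $f$, so $\Sc$ contains the row space of $W$. The row space itself clearly has this property. If $\Sc$ is the span of the $x_i-x_1$, then $(WP_\Sc,a,b+W(I-P_\Sc)x_1,c)$ interpolates, so again $\Sc$ contains the row space.

(c) For symmetric $S$, replace $(W_{l+1},W_l)$ by $(W_{l+1}e^{-tS},e^{tS}W_l)$ and differentiate the cost at $t=0$. This gives $W_{l+1}^\T W_{l+1}=W_lW_l^\T$. Hence all factors have the same nonzero singular values, and $W^\T W=(W_1^\T W_1)^{L-1}$. These singular values are therefore the nonzero $s_j$. \qed

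\section{Proofs of Results in Section 4}\label{app:interp}

\subsection{Proof of Lemma~\ref{lem:fit}}

We first treat data in a fixed dimension.

\begin{lemma}\label{lem:lip}
Let $r$ be odd, let $U\subset\R^r$ have at most $n$ points, and let $e:U\to\R$ be $1$-Lipschitz. Some network with path norm at most $C_rn$ agrees with $e$ on $U$. For $r=1$, path norm $2n$ suffices.
\end{lemma}

\begin{proof}
For $r=1$, use the linear spline that is constant outside the range of $U$. Its slope changes have absolute sum at most $2(n-1)$. Now let $r\ge3$.

\emph{Smooth bumps.} Let $\varphi$ be smooth and supported in the unit ball. In odd dimension the Radon inversion formula \citep{helgason} reads
\[
\varphi(x)=\kappa_r\int_{S^{r-1}}\psi_v(v^\T x)\,dv,\qquad
\psi_v(t)=\partial_t^{r-1}\int_{v^\T x=t}\varphi ,
\]
for a constant $\kappa_r$. Each $\psi_v$ is supported in $[-1,1]$, so $\psi_v(t)=\int_{-1}^1\psi_v''(b)[t-b]_+\,db$. Thus $\varphi$ is an integral of ReLU units with unit inner weights, against a signed measure of mass at most $C_r\|\nabla^{r+1}\varphi\|_\infty$. By Carath\'eodory's theorem, on any finite set $\varphi$ agrees with a finite network whose path norm obeys the same bound. After translation and dilation, a smooth function supported in a ball of radius $s$ can be matched on $U$ with path norm at most
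\begin{equation}\label{eq:bump}
C_r\,s^{r}\,\|\nabla^{r+1}\varphi\|_\infty .
\end{equation}

\emph{Multiscale decomposition.} Choose nested sets $U_j\subseteq U_{j+1}\subseteq U$, $j\in\mathbb Z$, with $U_j$ maximal among subsets whose pairwise distances are at least $2^{-j}$. Fix a smooth $\chi:\R^r\to[0,1]$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Order the points of $U$. For $z\in U_j$ set
\[
\varphi_{j,z}(x)=\chi(2^j(x-z))\prod_{z'\in U_j,\ z'<z}\big(1-\chi(2^j(x-z'))\big),
\qquad F_j=\sum_{z\in U_j}e(z)\varphi_{j,z}.
\]
By maximality, $\sum_z\varphi_{j,z}=1$ on $U$. By a volume argument, at most $C_r$ factors differ from $1$ near any point. Hence the derivatives of $\varphi_{j,z}$ of order $l\le r+1$ are bounded by $C_r2^{jl}$.

On $U$, the function $F_j$ is constant for all very negative $j$, and it equals $e$ for all large $j$. Also, on $U$,
\[
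F_{j+1}-F_j=\sum_{z\in U_j}\sum_{z'\in U_{j+1}}\big(e(z')-e(z)\big)\,\varphi_{j,z}\,\varphi_{j+1,z'} .
\]
A term can be nonzero only if $0<\|z-z'\|\le3\cdot2^{-j}$. Its coefficient is then at most $3\cdot2^{-j}$ in absolute value, so by \eqref{eq:bump} it can be matched on $U$ with path norm $C_r$.

It remains to count such triples $(j,z,z')$. The two points cannot both lie in $U_{j-2}$, so one of them lies in $U_{j+1}\setminus U_{j-2}$. A given point does so for at most three values of $j$. Given that point and $j$, a volume argument leaves at most $C_r$ choices for the other point in $U_{j+1}$. So there are at most $C_rn$ terms in total.
\end{proof}

To prove Lemma~\ref{lem:fit}, let $G$ have $r$ rows and independent standard Gaussian entries. For a fixed vector $v$, considering each coordinate of $Gv$ gives $\Pr(\|Gv\|<\delta\|v\|)\le\delta^r$. Take $\delta=n^{-2/r}$ and a union bound over the fewer than $n^2/2$ pairs. Together with Markov's inequality, this gives a matrix $G$ with
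\[
\|GA(x_i-x_j)\|\ge n^{-2/r}\|A(x_i-x_j)\|\quad\text{for all }i,j,
\qquad \|GA\|_F^2\le2r\|A\|_F^2 .
\]
The map $GAx_i\mapsto e_i$ is well defined and $n^{2/r}$-Lipschitz. Apply Lemma~\ref{lem:lip} and compose with $GA$, which multiplies the path norm by at most $\|GA\|_F$. For $r=1$ the constant is $2\sqrt2\le3$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Multiplying the labels by $t^L$ multiplies $a$ and each $s_j$ by $t$. So we may assume $s_1=1$, and then $R=\|a\|^2=\rho$. Let $A=(W^\T W)^{\nu/2}$, whose singular values are $s_j^{L-2}\le1$. By Lemma~\ref{lem:min}(a) and Cauchy--Schwarz, for all $z$ and $k$,
\begin{equation}\label{eq:bal}
|w_k^\T z|\le|a_k|\|Az\|,\qquad \|w_k\|\le|a_k|,\qquad \|Wz\|\le\|Az\|,\qquad \|A\|_F^2\le\rho .
\end{equation}

\emph{The second bound.} We have $|y_i-y_j|\le\|a\|\|W(x_i-x_j)\|\le\sqrt\rho\,\|A(x_i-x_j)\|$. Lemma~\ref{lem:fit} gives a rank-one interpolant with path norm at most $3n^3\rho$. By optimality $\rho\le(3n^3\rho)^{2/L}$, which is the claim.

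\emph{The first bound.} We may assume $\rho\ge8$. Let $m=\lfloor\rho/8\rfloor$, so that $8\le\rho/m\le16$. Draw $k_1,\dots,k_m$ independently, choosing $k$ with probability $a_k^2/\rho$, and set
\[
g(x)=c+\sum_{l=1}^m\frac{\rho}{m\,a_{k_l}}\,[w_{k_l}^\T x+b_{k_l}]_+ .
\]
Then $\mathbb E\,g(x_i)=y_i$. By \eqref{eq:bal}, each summand has path norm at most $\rho/m$. Since $(L-2)/L\ge1/3$, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:half}
R_L(g)\le m(\rho/m)^{2/L}=\rho\,(m/\rho)^{(L-2)/L}\le\rho/2 .
\end{equation}

Fix $i,j$ and put $z=x_i-x_j$. The difference $g(x_i)-g(x_j)$ is a sum of $m$ independent terms. By \eqref{eq:bal}, each is at most $16\|Az\|$ in absolute value. Their second moments sum to at most
\[
m\sum_k\frac{a_k^2}{\rho}\cdot\frac{\rho^2(w_k^\T z)^2}{m^2a_k^2}=\frac\rho m\|Wz\|^2\le16\|Az\|^2 .
\]
For the residuals $e_i=y_i-g(x_i)$, Bernstein's inequality gives
\[
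\Pr\big(|e_i-e_j|>t\|Az\|\big)\le2\exp\Big(-\frac{t^2}{32+64t/3}\Big).
\]
By a union bound, some outcome has $|e_i-e_j|\le C\log n\,\|A(x_i-x_j)\|$ for all $i,j$.

Lemma~\ref{lem:fit} interpolates these residuals with rank at most $r$ and path norm at most $C_rn^{1+2/r}\sqrt\rho\,\log n$. Adding this network to $g$ interpolates the labels. By optimality, \eqref{eq:half} and Lemma~\ref{lem:basic},
\[
\rho\le\rho/2+r\big(C_rn^{1+2/r}\sqrt\rho\,\log n\big)^{2/L}.
\]
Therefore $\rho\le(2r)^{L/(L-1)}(C_rn^{1+2/r}\log n)^{2/(L-1)}$. Choose an odd $r>4/\varepsilon$. Since $L/(L-1)\le3/2$ and $2/(L-1)\le1$, the resulting constant depends only on $\varepsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:align}}

Assume $s_1=1$. By \eqref{eq:bal}, the denominator is at least $\|W\|_F^2\ge1$. For $i>j$ we have $s_i^2\le\rho/j$. Hence the numerator is at most
\[
\|a\|\Big(\sum_{i>j}s_i^{2(L-1)}\Big)^{1/2}\le\sqrt\rho\,\big(\rho\,(\rho/j)^{L-2}\big)^{1/2},
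\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

A minimizer minimizes $S:=\|a\|\|W\|_{\Sc^q}$ among interpolating networks. In this proof we rescale it so that $\|a\|=1$. Then
\begin{equation}\label{eq:sep}
|y_i-y_j|\le\|W(x_i-x_j)\|\quad\text{for all }i,j,
\end{equation}
and in particular $\sigma_1\ge\Lambda>0$. For a rank-one network, $S$ is at least the path norm, with equality after rescaling the units.

(a) We may assume $d\ge2$. Scale the labels so that the infimum of the path norm over rank-one interpolating networks is $1$. By \eqref{eq:closed}, the set $\{W^\T W\in\mathcal M:\sigma_1\le1\}$ is compact and semialgebraic. On this set, $\sigma_2=0$ implies $\sigma_1=1$.

We use the \L ojasiewicz inequality \citep[Corollary 2.6.7]{bcr}: if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le B|\phi|^\alpha$ for some $B,\alpha>0$. It gives $1-\sigma_1\le B\sigma_2^\alpha$ on our set, with $B$ and $\alpha$ independent of $L$.

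A minimizer has $\sigma_1^q+\sigma_2^q\le1$, so
\[
\sigma_2^q\le1-\sigma_1^q\le q\log(1/\sigma_1)\le q(1-\sigma_1)/\Lambda\le(qB/\Lambda)\,\sigma_2^\alpha .
\]
For large $L$ we have $q\le\alpha$ and $qB<\Lambda$. As $\sigma_2\le1$, this forces $\sigma_2=0$. The description of the interpolants follows from the remark on rank-one networks above.

(b) Translate so that $x_1=0$. Apply Lemma~\ref{lem:fit} with rank one and with $A$ equal to $\Lambda$ times the projector onto the span of the features. This gives $S\le3n^{7/2}\Lambda$.

Suppose $r=\rank W\ge2$, and put $\pi=(\sigma_r/S)^q\le1/r$. We claim that
\begin{equation}\label{eq:gap}
\pi\le12\,n^{7/2}\sigma_rD/\gamma .
\end{equation}
This is trivial if $\sigma_rD>\gamma/2$, so assume otherwise. Let $W'$ be $W$ with its last singular component removed, and let $e_i$ be the residuals of the network $(W',a,b,c)$. Then $|e_i|\le\sigma_rD$, and \eqref{eq:sep} gives $\|W'(x_i-x_j)\|\ge\gamma/2$ for $i\ne j$. Hence
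\[
|e_i-e_j|\le(4\sigma_rD/\gamma)\,\|W'x_i-W'x_j\| .
\]
The points $W'x_i$ span fewer than $n$ dimensions. By Lemma~\ref{lem:fit}, some network maps $W'x_i$ to $e_i$ with path norm $V\le12n^{7/2}\sigma_rD/\gamma$. Scale its weights $(\tilde W,\tilde a)$ so that $\|\tilde a\|^2=\|\tilde W\|_F^2=V$.

Adding this correction gives an interpolating network with outer weights $(a,\tilde a)$ and inner matrix $\binom{I}{\tilde W}W'$. The singular values of this matrix are at most $\sqrt{1+V}$ times those of $W'$. By optimality,
\[
S\le(1+V)\|W'\|_{\Sc^q}=(1+V)(1-\pi)^{1/q}S\le e^{V-\pi/q}S .
\]
So $\pi\le qV\le V$, which proves \eqref{eq:gap}. Substituting $\sigma_r=S\pi^{(L-1)/2}$ gives
\[
1\le36n^7(\Lambda D/\gamma)\,\pi^{(L-3)/2}\le36n^7(\Lambda D/\gamma)\,r^{-(L-3)/2}.
\]
This is the stated bound. For $r=1$ the bound holds because $\Lambda D\ge\gamma$. \qed

\section{Proofs of Results in Section 5}\label{app:examples}

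\subsection{A criterion for large stable rank}

Let $d$ be a power of two, and let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. We call the $2d$ vectors $\pm h_i$ \emph{types}. All labels come from
\[
f_*(x)=\sum_{j=1}^d[x^{(j)}]_+ ,
\]
where $x^{(j)}$ is the $j$th coordinate. On the open orthant with sign pattern $\tau$, the gradient of $f_*$ is $g_\tau=(\mathbf 1+\tau)/2$. In particular $g_{h_i}-g_{-h_i}=h_i$.

Consider a minimizer for any training set labeled by $f_*$. It has $R\le R_L(f_*)\le d$. Define
\[
J=\{j:s_j^2>6\},\qquad E=\sum_{j\in J}s_j^2\le d,\qquad
u(x)=\sum_ka_kw_k\,\mathbf 1\{w_k^\T x+b_k>0\}.
\]
Let $v_1,\dots,v_d$ be the right singular vectors of $W$, and let $P$ project onto the span of those with $j\notin J$. We have
\begin{equation}\label{eq:frob}
\|a\|\le\sqrt d,\qquad \|W\|_F\le E\,d^{(L-3)/2}+6^{(L-1)/2}\sqrt d .
\end{equation}

\begin{lemma}\label{lem:cert}
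Suppose there are points $x_\tau$, one for each type, such that
\[
\Delta:=d^{-1/2}\sum_\tau\|P(u(x_\tau)-g_\tau)\|\le(E+1)/4 .
\]
Then $\rho\ge d/8$.
\end{lemma}

\begin{proof}
Let $G$ have rows $d^{-1/2}(u(x_{h_i})-u(x_{-h_i}))^\T$, and let $O$ be the orthogonal matrix with rows $d^{-1/2}h_i^\T$. Then $G=YW$ for a matrix $Y$ with $|Y_{ik}|\le|a_k|/\sqrt d$, so $\|Y\|_F\le\|a\|$.

Put $\mu_j=\|Gv_j\|/\sigma_j$ if $\sigma_j>0$, and $\mu_j=0$ otherwise. The vectors $Wv_j/\sigma_j$ are orthonormal, so $\sum_j\mu_j^2\le\|a\|^2$. Put $\epsilon_j=|\langle Ov_j,(G-O)v_j\rangle|$. By AM--GM,
\[
\tfrac1L\mu_j^2+\tfrac{L-1}Ls_j^2\ge\|Gv_j\|^{2/L}\ge\min\{1,\|Gv_j\|\}\ge1-\epsilon_j .
\]
If $z_i^\T$ are the rows of $G-O$, then Cauchy--Schwarz in $j$ gives
\[
\sum_{j\notin J}\epsilon_j\le\sum_i\sum_{j\notin J}|(Ov_j)_i|\,|z_i^\T v_j|\le\sum_i\|Pz_i\|\le\Delta .
\]
Since $|J|\le E/6$ and $(L-1)/L\ge2/3$, we obtain
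\[
d\ge R\ge\tfrac23E+d-|J|-\Delta\ge d+E/2-\Delta .
\]
Thus $E\le2\Delta\le(E+1)/2$, so $E\le1$. This forces $J=\emptyset$ and $E=0$. Then $R\ge d-1/4$ and $s_1^2\le6$, so $\rho\ge d/8$.
\end{proof}

We will control $\Delta$ using clusters. A \emph{cluster} with base point $x$ and direction matrix $Z$ consists of $x$ and the points $x+\eta z$, where $z^\T$ runs over the rows of $Z$. We always have $\|Z\|_{\op}\le d$, and $\eta>0$ is so small that the closed ball of radius $d\eta$ about $x$ lies in an open orthant, of type $\tau$.

A hyperplane \emph{cuts} the cluster if it meets this ball. Unit $k$ cuts the cluster if the hyperplane $w_k^\T x'+b_k=0$ does. Units that do not cut it are affine on the ball. For any unit, the increment from $x$ to $x+\eta z$ is $\eta a_kw_k^\T z$ times a number in $[0,1]$. So a network that agrees with $f_*$ on the cluster satisfies
\begin{equation}\label{eq:cluster}
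\|Z(u(x)-g_\tau)\|\le\sum_{k\text{ cuts the cluster}}|a_k|\,\|Zw_k\| .
\end{equation}
All of the above remains valid if further samples of $f_*$ are added. It therefore suffices to construct training sets with \emph{at most} $n$ points.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $N=\lceil4(6d)^{(L-1)/2}\rceil$. Place $N$ base points in the orthant of each type, with every $d+1$ base points affinely independent, and take $Z=I$. For small $\eta$, no hyperplane cuts more than $d$ clusters.

By \eqref{eq:cluster}, the errors $\|u(x)-g_\tau\|$ over all clusters sum to at most $d\sum_k|a_k|\|w_k\|\le d^{3/2}\|W\|_F$. Let $x_\tau$ be the base point of type $\tau$ with the smallest error. Since $L\ge4$, \eqref{eq:frob} gives
\[
\Delta\le d\|W\|_F/N\le(6d)^{(L-1)/2}(E+1)/N\le(E+1)/4 .
\]
So $\rho\ge d/8$ by Lemma~\ref{lem:cert}.

The number of points is $2dN(d+1)\le(6d)^{(L+3)/2}$. Take the largest power of two $d$ with $6d\le n^{2/(L+3)}$. Then $\rho\ge n^{2/(L+3)}/96$. If there is no such $d$, the claim follows from $\rho\ge1$. \qed

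\subsection{Proof of Theorem~\ref{thm:lower}(b)}

For $L\le40$ the claim follows from (a). Fix $L\ge41$, and let $d$ be a power of two that is sufficiently large in terms of $L$. Set
\[
m=\lceil d^{26/(L-1)}\rceil,\qquad p=34m\le d/4,\qquad \delta=d^{-6}.
\]
We first prove two lemmas. Both hold simultaneously for all subspaces, which is needed because the leading singular subspace of a minimizer depends on the data.

\begin{lemma}\label{lem:spread}
Draw at most $d^4$ independent vectors, each uniform on an axis-parallel unit cube in $[-2,2]^d$. With positive probability, the following holds for every subspace $H$ of dimension at most $m$. After removing at most $dp$ \emph{exceptional} vectors, any $p$ of the remaining vectors $\xi_1,\dots,\xi_p$ satisfy
\begin{equation}\label{eq:spread}
\max_l|v^\T\xi_l+b|\ge\delta\|v\|\qquad\text{for all }v\in H,\ b\in\R .
\end{equation}
\end{lemma}

\begin{proof}
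It suffices to treat $\dim H=m$. Remove a maximal family of disjoint $p$-tuples that violate \eqref{eq:spread}. We bound the probability that, for some $H$, there are $d$ such tuples.

In that event there are a $d\times m$ matrix $Q$ with orthonormal columns, unit vectors $\alpha_1,\dots,\alpha_d\in\R^m$, and numbers $b_i\in[-d,d]$, such that $|(Q\alpha_i)^\T\xi+b_i|<\delta$ for all $\xi$ in the $i$th tuple. Round these at most $3dm$ entries to multiples of $d^{-9}$. There are at most $d^{33dm}$ possible results. Rounding moves $Q\alpha_i$ by at most $3d^{-8}$, and $\|\xi\|\le d$. So the rounded pair $(v_i',b_i')$ satisfies $\|v_i'\|\ge1/2$ and $|\xi^\T v_i'+b_i'|\le2\delta$ on the $i$th tuple.

Some coordinate of $v_i'$ has size at least $1/(2\sqrt d)$. For a fixed rounded pair and a single $\xi$, the last inequality therefore has probability at most $8\sqrt d\,\delta\le d^{-5}$. There are at most $d^{4dp}$ choices of tuples. By independence, the total probability is at most $d^{33dm+4dp-5dp}=d^{-dm}<1$.
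\end{proof}

\begin{lemma}\label{lem:meas}
There are $p\times d$ matrices $Z_1,\dots,Z_{d^3}$ with $\|Z_i\|_{\op}\le d$ such that, for every subspace $F$ of dimension at most $m+1$, at least half of them satisfy
\begin{equation}\label{eq:meas}
\|v\|/4\le\|Z_iv\|\le2\|v\|\qquad\text{for all }v\in F .
\end{equation}
\end{lemma}

\begin{proof}
Use independent $N(0,1/p)$ entries. With probability tending to one, $\|Z_i\|_{\op}\le d$ for all $i$. For $r\le p$, the singular values of a $p\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{ds}. Take $r=m+1$ and $t=\sqrt p/4$. For a fixed $d\times(m+1)$ matrix $Q$ with orthonormal columns, the singular values of $Z_iQ$ then lie in $[1/2,3/2]$ with probability at least $3/4$.

By Hoeffding's inequality, this holds for at least half of the $i$, except with probability $e^{-d^3/8}$. The set of such $Q$ has a $1/(4d)$-net in Frobenius norm of size $e^{O(d^2\log d)}$, and we take a union bound over the net. Passing from a net point to a nearby $Q$ changes the singular values of $Z_iQ$ by at most $1/4$.
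\end{proof}

\paragraph{The training set.}
For each type $\tau$ we construct $2dp$ curves, giving $4d^2p\le d^3$ curves in all. Each curve has a center $\zeta_0$, uniform on the cube $\{x:1\le\tau_jx^{(j)}\le2\text{ for all }j\}$, and directions $\zeta_1,\dots,\zeta_p$, uniform on $[1,2]^d$. This makes at most $d^4$ random vectors. Fix an outcome that satisfies Lemma~\ref{lem:spread} and in which the directions of each curve are linearly independent. Complete them to a basis $\zeta_1,\dots,\zeta_d$, and set
\[
\Gamma(t)=\zeta_0+\omega\sum_{l=1}^pt^l\zeta_l+\omega^2\sum_{l=p+1}^dt^l\zeta_l,\qquad t\in[0,1].
\]
Let $N=\lceil128\,p\,d^{(L-11)/2}\rceil$. Fix $N$ disjoint closed subintervals of $[0,1]$ and $d^3$ distinct nodes in each. The image of a subinterval under $\Gamma$ is an \emph{arc}. At the image of the $i$th node of each arc, place a cluster with direction matrix $Z_i$.

Choose first $\omega>0$ and then $\eta>0$ sufficiently small. Then each curve, with the balls of its clusters, stays in its orthant. Moreover, every hyperplane $w^\T x+b=0$ has the following properties on every curve.
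\begin{enumerate}
\item[(i)] It meets at most $d$ arcs and cuts at most $d$ clusters.
\item[(ii)] If it cuts a cluster, then $|w^\T\zeta_0+b|\le\delta\|w\|/2$.
\item[(iii)] If it cuts more than $p$ clusters, then $|w^\T\zeta_l|\le\delta\|w\|/2$ for $l=1,\dots,p$.
\end{enumerate}
Property (i) holds because $\Gamma$ is an invertible affine image of the moment curve, so any $d+1$ of its points are affinely independent. Property (ii) holds because the curve shrinks to $\zeta_0$ as $\omega\to0$. For (iii), take $\|w\|=1$. At $p+1$ of the fixed nodes, the polynomial $(w^\T\zeta_0+b)/\omega+\sum_{l=1}^pt^lw^\T\zeta_l$ is bounded in absolute value by $\omega\sum_{l>p}\|\zeta_l\|+d\eta/\omega$. There are finitely many sets of nodes, so by Lagrange interpolation its coefficients are uniformly small.

\paragraph{Counting cuts.}
Fix a minimizer. Let $H$ be the span of its top $\min\{m,|J|\}$ right singular vectors, and let $\Pi=I-P_H$. Note that $\|Pz\|\le\|\Pi z\|$ for all $z$. Put
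\[
V=\sum_k|a_k|\|w_k\|\le\sqrt d\,\|W\|_F,\qquad
V'=\sum_k|a_k|\|\Pi w_k\|\le\sqrt d\,\|W\Pi\|_F .
\]
Call a curve \emph{regular} if none of $\zeta_0,\dots,\zeta_p$ is exceptional for $H$. Each type has at least $dp$ regular curves. Let $n_k$ be the number of clusters on regular curves that unit $k$ cuts. By (i), $n_k\le d^4$.

Suppose $n_k>p^2$. Then unit $k$ cuts clusters on at least $p$ regular curves, or more than $p$ clusters on one of them. By (ii) or (iii), there are $p$ non-exceptional vectors $\xi$ and a number $b'$ with $|w_k^\T\xi+b'|\le\delta\|w_k\|/2$. Applying \eqref{eq:spread} to $P_Hw_k$ gives
\[
\delta\|P_Hw_k\|\le\delta\|w_k\|/2+d\|\Pi w_k\| .
\]
Hence $\|w_k\|\le2(d^7+1)\|\Pi w_k\|\le d^8\|\Pi w_k\|$. Separating the units with $n_k\le p^2$ from the others, we get
\begin{equation}\label{eq:cuts}
\sum_kn_k|a_k|\|w_k\|\le p^2V+d^{12}V' .
\end{equation}

\paragraph{The error on an arc.}
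Consider an arc of a regular curve of type $\tau$, with base points $z_1,\dots,z_{d^3}$. Define its error as $e=\Pi(u(z_1)-g_\tau)$, and let $F=H+\R e$. Let $V'_{\rm arc}$ be the sum of $|a_k|\|\Pi w_k\|$ over the units whose hyperplanes meet the arc. Only these units change activation along the arc, so $\|\Pi(u(z_i)-u(z_1))\|\le V'_{\rm arc}$. Write
\[
u(z_i)-g_\tau=\big[P_H(u(z_i)-g_\tau)+e\big]+\Pi(u(z_i)-u(z_1)).
\]
The bracket lies in $F$ and has norm at least $\|e\|$. If $Z_i$ satisfies \eqref{eq:meas} for $F$, then $\|Z_iw_k\|\le2\|w_k\|+d\|\Pi w_k\|$, and \eqref{eq:cluster} gives
\[
\|e\|/4\le d\,V'_{\rm arc}+\sum_{k\text{ cuts cluster }i}|a_k|\big(2\|w_k\|+d\|\Pi w_k\|\big).
\]
Average this over the at least $d^3/2$ such indices $i$, and then sum over all arcs of regular curves. By (i), $\sum V'_{\rm arc}\le d^4V'$. With \eqref{eq:cuts} we obtain
\[
\sum_{\rm arcs}\|e\|\le4d^5V'+\frac{8}{d^3}\big(2p^2V+2d^{12}V'+d^5V'\big)
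\le\frac{16}{d^3}\big(p^2V+2d^{12}V'\big).
\]
Each type has at least $dpN$ such arcs. Let $x_\tau$ be the first base point of the one with the smallest error. Then
\begin{equation}\label{eq:delta}
\Delta\le\frac{16\,\big(p^2\|W\|_F+2d^{12}\|W\Pi\|_F\big)}{d^4pN}.
\end{equation}

\paragraph{Conclusion.}
Every singular direction outside $H$ has $s_j^2\le\max\{6,E/m\}$. Since $m^{(L-1)/2}\ge d^{13}$ and $E\le d$,
\[
\|W\Pi\|_F\le\sqrt d\,\big(6^{(L-1)/2}+d^{-13}E\,d^{(L-3)/2}\big).
\]
Combining this with \eqref{eq:frob}, for large $d$ we have
\[
p^2\|W\|_F+2d^{12}\|W\Pi\|_F\le(p^2+1)E\,d^{(L-3)/2}+3\cdot6^{(L-1)/2}d^{25/2}\le2p^2d^{(L-3)/2}(E+1).
\]
So \eqref{eq:delta} gives $\Delta\le32\,p\,d^{(L-11)/2}(E+1)/N\le(E+1)/4$, and Lemma~\ref{lem:cert} gives $\rho\ge d/8$.

The number of training points is at most
\[
4d^2p\cdot N\cdot d^3(p+1)\le Cp^3d^{(L-1)/2}\le C\,d^{\frac12\left(L-1+\frac{156}{L-1}\right)}.
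\]
For large $n$, take the largest power of two $d$ for which the right side is at most $n$. The finitely many remaining $n$ are covered by $\rho\ge1$ after decreasing $c_L$. \qed

\subsection{Proof of Proposition~\ref{prop:five}}

The function $[x^{(1)}+1]_+-1$ has cost at most $1$. It fits every point except $(\epsilon,0)$, where the residual is $-\epsilon$. The coordinate $x^{(1)}+x^{(2)}$ equals $\epsilon$ at that point and $\pm1$ at the others. A hat function of this coordinate fits the residuals with path norm $2\sqrt2\big(\frac{\epsilon}{1+\epsilon}+\frac{\epsilon}{1-\epsilon}\big)\le9\epsilon$. By Lemma~\ref{lem:basic}, $R\le1+(9\epsilon)^{2/L}<2^{2/L}$.

Now let $\phi(v^\T x)$ be an interpolant computed by a rank-one network, where $v=(v_1,v_2)$ is a unit vector. Its path norm is at least the total variation of $\phi'$. Interpolation forces $v_1\ne0$ and $|v_2|\ne|v_1|$, and we may assume $v_1>0$.

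If $|v_2|<v_1$, the projections of the three points labeled $0$ span an interval $[z_-,z_+]\subset(-v_1,v_1)$ with $z_-\le0<z_+$. The average slopes of $\phi$ on $[-v_1,z_-]$, $[z_-,z_+]$ and $[z_+,v_1]$ are respectively at least $1$, equal to $0$, and at least $1$.

If $|v_2|>v_1$, the average slopes on $[-|v_2|,-v_1]$, $[-v_1,v_1]$ and $[v_1,|v_2|]$ are respectively negative, at least $1$, and negative.

In both cases the path norm is at least $2$, so the cost is at least $2^{2/L}>R$. Hence no minimizer has rank one. \qed

\end{document}
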